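# Vorticity Determines the Discretization Error of Local Denoiser-Based Drift Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The drift of a stochastic differential equation can be estimated from a conditional denoiser trained on its increments. Casado-Telletxea and Rivasplata (2026) bounded the risk of such an estimator. For an $L$-Lipschitz drift and sampling step $\Delta$, their bound contains a discretization term of order $L^2\Delta$ that survives even when the denoiser is exact. We determine how far this term can be reduced by any rule that, like the one they study, consults the model only at the state where the drift is wanted. The optimal order is $\Omega^2\Delta$, where $\Omega$ bounds the vorticity of the drift. For the upper bound we prove that the law of one short increment from one state, together with the curl, stably determines a Lipschitz drift on the whole space. Gradient drifts can therefore be recovered with no discretization error. For the lower bound we construct a planar drift that is nonzero at the starting point but has exactly the increment law of Brownian motion from that point.

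## 1 Introduction

Most nonparametric drift estimators for stochastic differential equations (SDEs) learn the conditional mean of the observed increments. Tapia Costa et al. (2026) instead train a conditional diffusion model, which learns their entire conditional law, and extract the drift from its denoiser.

Casado-Telletxea and Rivasplata (2026) split the risk of this estimator into four terms. Three concern the denoiser and the way it is sampled. The remaining one, of order $L^2\sigma^2D\Delta$ in dimension $D$, is the Euler–Maruyama bias that ordinary regression also incurs. Can the extra information in a denoiser remove that bias?

We answer this for *local read-outs*: rules that estimate $\mu(y)$ by querying the model at any inputs and noise levels, but only at the conditioning state $y$. For a sufficiently accurate model and $D\ge2$, their minimax risk is of order
$$\Omega^2\sigma^2\Delta,\qquad\text{where }\Omega\text{ bounds }\tfrac12(\nabla\mu-\nabla\mu^\top).$$
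Thus the symmetric part of $\nabla\mu$ need not contribute to the bias, while the antisymmetric part must. We also show that, for smooth gradient drifts, one well-chosen denoiser query already cancels the leading bias.

Section 2 sets up the problem and proves two lemmas. Section 3 contains the stability theorem, the counterexample and the resulting risk bounds. Section 4 lists limitations and open questions.

### 1.1 Related work

A local read-out sees a single snapshot of a diffusion started from a point. Gradient drifts are known to be determined by the whole curve of marginals (Hashimoto et al., 2016; Lavenant et al., 2024). Guan et al. (2025) also allow an unknown diffusivity, and show that three marginals at random times identify a gradient SDE within a countable family. Our uniqueness result uses one prescribed time, covers a full Lipschitz ball and is quantitative.

It is also known that snapshots can miss rotational motion (Weinreb et al., 2018; Nguyen and Malysheva, 2026). The obvious example, a rotation about the starting point, vanishes at that point and so gives no lower bound for our problem.

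In PDE terms, we study an inverse problem with final overdetermination. The idea of reducing such problems to Fredholm equations is classical (Isakov, 1991; Prilepko and Kostin, 1993), and we use it. Here the unknown is a first-order coefficient on all of $\mathbb R^D$ and the initial datum is a Dirac mass. Finally, low-frequency methods (Gobet et al., 2004; Nickl, 2024) use the transition operator at all states jointly, so they are not local read-outs.

## 2 Preliminaries

Throughout, $\nabla^2$ is the Laplacian, $\langle z\rangle=1+|z|$, $g_t$ is the $\mathcal N(0,tI_D)$ density, and $\xi\sim\mathcal N(0,I_D)$. Constants $c,C>0$ depend only on $D$.

### 2.1 Reading the drift from a denoiser

Let $dY_t=\mu(Y_t)\,dt+\sigma\,dB_t$ in $\mathbb R^D$, with $\sigma>0$ known and an arbitrary fixed initial law. Write $p^\mu(\cdot\mid y)$ for the law of $Z=Y_{t+\Delta}-Y_t$ given $Y_t=y$.

A denoiser $D_\theta(\tau,x,y)$ approximates $\mathbb E[Z\mid X_\tau=x,Y_t=y]$, where $X_\tau=\alpha_\tau Z+\sigma_\tau\xi$ and $\alpha_\tau^2+\sigma_\tau^2=1$. The estimator of Tapia Costa et al. (2026) averages
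$$\hat\mu(\tau,x,y)=-\frac{\alpha_\tau\sigma^2}{\sigma_\tau^2}\,x+\frac{\sigma_\tau^2+\alpha_\tau^2\sigma^2\Delta}{\sigma_\tau^2\Delta}\,D_\theta(\tau,x,y)\tag{1}$$
over standard Gaussian inputs $x$. The loss of an estimate $\Phi$ is
$$\frac1T\int_0^T\mathbb E|\mu(Y_t)-\Phi(Y_t)|^2dt.\tag{2}$$
Term (I) in the main theorem of Casado-Telletxea and Rivasplata (2026) bounds the loss of $\mu_\Delta(y)=\mathbb E[Z\mid Y_t=y]/\Delta$. It equals $L^2\sigma^2D\Delta+O(\Delta^2)$.

A *model* is a denoiser together with a Markov kernel $\hat p(\cdot\mid y)$, thought of as the law of the samples it generates. A *local read-out* is a measurable, possibly randomized rule that computes $\Phi(y)$ from $y$, $D_\theta(\cdot,\cdot,y)$ and $\hat p(\cdot\mid y)$. Our upper bound uses only $\hat p$. In our lower bounds $D_\theta$ is always the exact denoiser of $\hat p$.

### 2.2 Reduced units and Gaussian operators

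Let $\operatorname{Vor}(\mu)$ be the essential supremum of the operator norm of $\frac12(\nabla\mu-\nabla\mu^\top)$. It is at most $\operatorname{Lip}(\mu)$, and it vanishes exactly for gradient fields.

Given $Y_0=y$, the process $(Y_{t\Delta}-y)/(\sigma\sqrt\Delta)$ starts at $0$ and has unit noise. Its drift is
$$\mu^y(z)=\frac{\sqrt\Delta}{\sigma}\,\mu(y+\sigma\sqrt\Delta\,z),\qquad \operatorname{Lip}(\mu^y)=\Delta\operatorname{Lip}(\mu),\quad\operatorname{Vor}(\mu^y)=\Delta\operatorname{Vor}(\mu).$$
We work in these *reduced units* until Section 3.3. We write $p_t^\mu$ for the time-$t$ density of $dY=\mu(Y)dt+dB$, $Y_0=0$, and set
$$\mathcal M_\kappa=\{\mu:\operatorname{Lip}(\mu)\le\kappa,\ |\mu(0)|\le\kappa\}.$$

For $0<s\le1-u^2$, put $P_{u,s}v(z)=\mathbb E\,v(uz+\sqrt s\,\xi)$. Then $\partial_iP_{u,s}=uP_{u,s}\partial_i$. Alternatively, Gaussian integration by parts trades $j$ derivatives for a factor $(u/\sqrt s)^j$ and a polynomial weight of degree $j$ in $\xi$.

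For $\gamma\in\{\frac18,\frac14\}$ let $\|v\|_\gamma=\sup_ze^{-\gamma|z|^2}|v(z)|$. By Cauchy–Schwarz,
$$|uz+\sqrt s\,\xi|^2\le\frac{3u^2}{1+2u^2}|z|^2+\frac32|\xi|^2\le\Big(1-\frac{1-u}3\Big)|z|^2+\frac32|\xi|^2 .$$
Hence, if $|v(z)|\le\langle z\rangle^ie^{\gamma|z|^2}$ with $i\in\{0,1\}$, then
$$\mathbb E\big[\langle\xi\rangle^3|v(uz+\sqrt s\,\xi)|\big]\le C\langle z\rangle^ie^{\gamma|z|^2}e^{-(1-u)|z|^2/24}.\tag{3}$$
We will combine this with the elementary bound
$$\int_0^1\frac{e^{-(1-u)|z|^2/24}}{\sqrt{u(1-u)}}\,du\le\frac C{\langle z\rangle}.\tag{4}$$

For $0<t\le1$ let $P_u^t=P_{u,tu(1-u)}$, so that $P^t_uv(z)=\mathbb E[v(B_{ut})\mid B_t=z]$. For integers $n\ge0$ and $a\in\{\frac12,1\}$ define, componentwise on vector fields,
$$S_n^tv=\int_0^1u^nP_u^tv\,du,\qquad R_{n,a}v=\int_0^1u^nP_{u,a(1-u^2)}v\,du,$$
$$Q_n^tv(z)=\frac12\int_0^1u^n\,\mathbb E\Big[(|\xi|^2-D)\,v\big(uz+\sqrt{tu(1-u)}\,\xi\big)\Big]du .$$
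We omit the superscript when $t=1$.

Let $v$ be smooth with polynomially bounded derivatives. Then $Q_n^tv=\frac t2\int_0^1u^{n+1}(1-u)P_u^t\nabla^2v\,du$, and
$$u\,\partial_uP_u^tv=\Big(z\cdot\nabla-\frac t2\nabla^2\Big)P_u^tv+\frac t2u(1-u)P_u^t\nabla^2v .$$
Integrating $\partial_u(u^{n+1}P_u^tv)$ over $[0,1]$ gives the first identity below. The second is Mehler's formula for the Ornstein–Uhlenbeck resolvent.
$$\Big(n+1+z\cdot\nabla-\frac t2\nabla^2\Big)S_n^t=I-Q_n^t,\qquad R_{n,a}=(n+1+z\cdot\nabla-a\nabla^2)^{-1}.\tag{5}$$
For a vector field $h$, Gaussian integration by parts also gives
$$\mathcal K^th:=t\int_0^1P_u^t\Big[\frac{z}{ut}\cdot h-\operatorname{div}h\Big]du=z\cdot S_0^th-t\operatorname{div}S_0^th.\tag{6}$$
For test functions $\varphi$ we have $\mathbb E[\varphi(B_1)\int_0^1h(B_s)\cdot dB_s]=\mathbb E[\nabla\varphi(B_1)\cdot S_0h(B_1)]$. Therefore
$$\mathcal Kh(z)=\mathbb E\Big[\int_0^1h(B_s)\cdot dB_s\,\Big|\,B_1=z\Big].\tag{7}$$

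### 2.3 Two lemmas

**Lemma 2.1.** *Every continuous $v$ with $\|v\|_{1/4}<\infty$ satisfies $\|v\|_{1/4}\le C\|v-Q_0v\|_{1/4}$.*

*Proof.* Let $\mathcal B$ be the Banach space of such functions. By (3) and (4), $Q_n$ has norm at most $C/(n+1)$ on $\mathcal B$. Moreover $Q_nv$ is continuously differentiable, with
$$|Q_nv(z)|+|\nabla Q_nv(z)|\le C\|v\|_{1/4}\,e^{|z|^2/4}/\langle z\rangle .$$
By Arzelà–Ascoli, $Q_0$ is compact. By the Fredholm alternative, it suffices to show that $v=Q_0v$ implies $v=0$.

Since $\partial_iQ_n=Q_{n+1}\partial_i$, induction shows that every partial derivative $w$ of $v$ of order $n$ lies in $\mathcal B$ and satisfies $w=Q_nw$. For large $n$ this forces $w=0$, so $v$ is a polynomial. But $Q_0$ strictly lowers the degree of a polynomial. Hence $v=0$. ∎

Call a drift *smooth* if its derivatives of every positive order exist and are bounded.

**Lemma 2.2.** *Let $\kappa\le\frac14$ and let $\mu\in\mathcal M_\kappa$ be smooth. For $0<t\le1$,*
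$$p_t^\mu(z)\ge ct^{-D/2}e^{-C|z|^2/t},\qquad|\nabla\log(p_t^\mu/g_t)(z)|\le C\kappa\langle z\rangle .$$

*Proof.* Write $B_s=\beta_s+(s/t)B_t$, with the bridge $\beta$ independent of $B_t$. Fix $\beta$ and any starting point. By Grönwall's inequality, the map $B_t\mapsto Y_t$ is the identity plus a map with Lipschitz constant at most $e^\kappa-1\le\frac12$. It is thus a diffeomorphism with Jacobian determinant in $[2^{-D},2^D]$. So every transition density over time $t$ is at most $Ct^{-D/2}$.

Now let $Y_0=0$. On the event $\sup|\beta|\le\sqrt t$, which has probability $c$, the preimage of $z$ has norm at most $2|z|+C\sqrt t$. This gives the lower bound.

For the gradient we use the integration by parts of Bismut (1981). Apply Girsanov's theorem to the shifted path $Y_s+\epsilon(s/t)e$, $e\in\mathbb R^D$, and differentiate at $\epsilon=0$. For test functions $\varphi$,
$$\mathbb E\nabla\varphi(Y_t)=\mathbb E\big[\varphi(Y_t)(B_t/t-N_t)\big],\qquad N_s=\int_0^s\frac rt\,\nabla\mu(Y_r)^\top dB_r .$$
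Put $t_j=t(1-2^{-j})$. Since $B_t=Y_t-\int_0^t\mu(Y_s)ds$, for almost every $z$,
$$\nabla\log(p_t^\mu/g_t)(z)=\mu(0)+\sum_{j\ge1}\mathbb E[\Xi_j\mid Y_t=z],$$
where
$$\Xi_j=\frac1t\int_{t_{j-1}}^{t_j}\big(\mu(Y_s)-\mu(0)\big)ds+N_{t_j}-N_{t_{j-1}} .$$
We have $|\mu(Y_s)-\mu(0)|\le C\kappa(t+\sup_{r\le t}|B_r|)$, and the integrand of $N$ has norm at most $\kappa$. Hence $\mathbb E\exp\big(|\Xi_j|^2/(C\kappa^2t2^{-j})\big)\le2$.

By the Markov property and the two density bounds, conditioning on $Y_t=z$ reweights the path up to time $t_j$ by at most $C2^{jD/2}e^{C|z|^2/t}$. Jensen's inequality then gives
$$\mathbb E[|\Xi_j|^2\mid Y_t=z]\le C\kappa^22^{-j}(j+|z|^2).$$
Summing the square roots proves the bound almost everywhere, and continuity extends it to all $z$. ∎

## 3 Main results

The risk bounds use two assumptions, stated in the original units.

**Assumption 3.1 (Drift class).** For given $L,M>0$ and $\Omega\in[0,L]$, we have $\operatorname{Lip}(\mu)\le L$, $\operatorname{Vor}(\mu)\le\Omega$ and $\sup|\mu|\le M$.

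**Assumption 3.2 (Accurate model).**
$$\frac1T\int_0^T\mathbb E\,\mathrm{TV}\big(\hat p(\cdot\mid Y_t),p^\mu(\cdot\mid Y_t)\big)^2dt\le\delta^2 .$$

In Assumption 3.1, the choice $\Omega=L$ allows all $L$-Lipschitz drifts bounded by $M$, while $\Omega=0$ allows only gradients. Assumption 3.2 is an oracle condition on the quantity that convergence theory for diffusion models bounds in terms of the score error (Chen et al., 2023). We impose no regularity on the denoiser.

### 3.1 One increment law and the curl determine the drift

**Theorem 3.3 (Stability).** *There are $\kappa,\vartheta\in(0,1)$, depending only on $D$, such that the following holds. If $\mu,\nu\in\mathcal M_\kappa$, $h=\mu-\nu$ and $d=\mathrm{TV}(p_1^\mu,p_1^\nu)$, then*
$$\sup_ze^{-|z|^2/4}|h(z)|\le C\Big(\operatorname{Vor}(h)+\operatorname{Lip}(h)^{1-\vartheta}d^{\vartheta}+d\Big).$$

*Proof.* Mollified drifts converge uniformly, and mollification increases neither $\operatorname{Lip}$ nor $\operatorname{Vor}$. The corresponding laws converge in total variation by Girsanov's theorem. After halving $\kappa$, we may therefore assume that $\mu$ and $\nu$ are smooth. Put $\omega=\operatorname{Vor}(h)$. The constants below do not depend on $\kappa\le\frac14$.

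**Step 1: the log-likelihood ratio.** By the Fokker–Planck equation, $\phi^\mu=\log(p_t^\mu/g_t)$ solves
$$\partial_t\phi^\mu=\tfrac12\nabla^2\phi^\mu-\tfrac zt\cdot\nabla\phi^\mu+\tfrac12|\nabla\phi^\mu|^2-\mu\cdot\nabla\phi^\mu+\tfrac zt\cdot\mu-\operatorname{div}\mu .$$
So $F=\phi^\mu-\phi^\nu$ solves $\partial_tF=\frac12\nabla^2F-\frac zt\cdot\nabla F+G$, where $G=G^0+G^1$ and
$$G_t^0=\tfrac zt\cdot h-\operatorname{div}h,\qquad G^1_t=\big(\tfrac12\nabla\phi^\mu+\tfrac12\nabla\phi^\nu-\mu\big)\cdot\nabla F-h\cdot\nabla\phi^\nu .$$
Lemma 2.2 gives $|\nabla F_t|\le C\langle z\rangle$ and
$$|G^1_t|\le C\kappa\langle z\rangle\big(|\nabla F_t|+|h|\big).\tag{8}$$
Itô's formula along the time-reversed Brownian bridge yields, for $0<u_0<1$,
$$F_t=P^t_{u_0}F_{u_0t}+t\int_{u_0}^1P_u^tG_{ut}\,du .$$
The gradient of the first term is $O(u_0\langle z\rangle)$. Letting $u_0\to0$ and using (6), we obtain
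$$\nabla F_t=t\int_0^1\nabla P_u^tG_{ut}\,du=\nabla\mathcal K^th+e_t,\qquad e_t=t\int_0^1\nabla P_u^tG^1_{ut}\,du.\tag{9}$$

Let $A_\gamma=\sup_{0<t\le1}\sqrt t\,\|\nabla F_t\|_\gamma$, which is finite. By (8) and (3),
$$|e_t(z)|\le C\kappa(A_\gamma+\|h\|_\gamma)\langle z\rangle e^{\gamma|z|^2}\int_0^1\frac{tu}{\sqrt{tu(1-u)}\,\sqrt{ut}}\,e^{-(1-u)|z|^2/24}du .$$
The fraction equals $(1-u)^{-1/2}$, so (4) gives
$$\|e_t\|_\gamma\le C\kappa(A_\gamma+\|h\|_\gamma).\tag{10}$$

**Step 2: the forward estimate.** Put $m=S_0^th$. Differentiating (6),
$$\nabla\mathcal K^th=(1+z\cdot\nabla-t\nabla^2)m+r_t,\qquad(r_t)_i=\sum_j(z_j-t\partial_j)(\partial_im_j-\partial_jm_i).\tag{11}$$
The function $\partial_im_j-\partial_jm_i=S_1^t(\partial_ih_j-\partial_jh_i)$ is bounded by $C\omega$, and its gradient by $C\omega/\sqrt t$. Hence $\|r_t\|_\gamma\le C\omega$. Eliminating $\nabla^2m$ by means of (5),
$$\nabla\mathcal K^th-r_t=2(h-Q_0^th)-(m+z\cdot\nabla m).\tag{12}$$
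By (3) and (4), the right side has $\|\cdot\|_\gamma$-norm at most $C\|h\|_\gamma/\sqrt t$. Together with (9) and (10), this gives
$$A_\gamma\le C(\|h\|_\gamma+\omega)+C\kappa A_\gamma .$$
For small $\kappa$ we conclude that
$$A_\gamma\le C(\|h\|_\gamma+\omega),\qquad\|e_1\|_\gamma\le C\kappa(\|h\|_\gamma+\omega).\tag{13}$$

**Step 3: inversion.** Take $t=1$ and $\gamma=\frac14$, and put $f=\nabla\mathcal Kh-r_1=\nabla F_1-e_1-r_1$. By (11) and (5), $m=R_{0,1}f$. Then (3) and (4) give $\|m+z\cdot\nabla m\|_{1/4}\le C\|f\|_{1/4}$.

By (12), $\|h-Q_0h\|_{1/4}\le C\|f\|_{1/4}$. Lemma 2.1 and (13) now give
$$\|h\|_{1/4}\le C\big(\|\nabla F_1\|_{1/4}+\omega\big)+C\kappa\|h\|_{1/4}.$$
Decreasing $\kappa$ once more,
$$\|h\|_{1/4}\le C\big(\|\nabla F_1\|_{1/4}+\omega\big).\tag{14}$$

**Step 4: from scores to total variation.** Let $\Lambda=|h(0)|+\operatorname{Lip}(h)$. By (13) with $\gamma=\frac18$, and by (8),
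$$|\nabla F_1(z)|\le C\Lambda e^{|z|^2/8},\qquad\|G_u\|_{1/4}\le C\Lambda/u.\tag{15}$$
On the unit ball around $z$, the derivatives of $P_uG_u$ of order $j=1,2$ are therefore at most
$$C\Lambda e^{|z|^2/2}u^{-1}\big(u/(1-u)\big)^{j/2}.$$
So $\nabla P_uG_u$ is $\frac12$-Hölder on that ball, with constant $C\Lambda e^{|z|^2/2}u^{-1/4}(1-u)^{-3/4}$. This is integrable in $u$. By (9), $\nabla F_1$ is $\frac12$-Hölder there with constant $C\Lambda e^{|z|^2/2}$.

The density lower bound in Lemma 2.2 shows that the integral of $|F_1|$ over the same ball is at most $Ce^{C|z|^2}d$. Comparing $\nabla F_1$ with its mollification at scale $\epsilon\le1$ gives
$$|\nabla F_1(z)|\le Ce^{C|z|^2}\big(\epsilon^{-D-1}d+\epsilon^{1/2}\Lambda\big).$$
If $d\le\Lambda$, optimizing in $\epsilon$ gives the bound $Ce^{C|z|^2}\Lambda(d/\Lambda)^{1/(2D+3)}$. Take its geometric mean with the first bound in (15), giving the new bound a sufficiently small weight. This yields
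$$\|\nabla F_1\|_{1/4}\le C\Lambda^{1-\vartheta}d^\vartheta .$$
If $d>\Lambda$, the same inequality follows from (15) alone.

Insert this in (14) and use $\Lambda\le\|h\|_{1/4}+\operatorname{Lip}(h)$. By Young's inequality, $C\|h\|_{1/4}^{1-\vartheta}d^\vartheta\le\frac12\|h\|_{1/4}+C'd$, which completes the proof. ∎

### 3.2 A drift with a Brownian increment law

We now show that the vorticity term cannot be dropped, even for recovering $\mu(0)$. In this subsection $D=2$. We start with the linearized problem.

**Lemma 3.4.** *There are a Schwartz vector field $k$ with $z\cdot k(z)=0$, and a function $W$ bounded together with all its derivatives, such that*
$$W-\tfrac12S_0\nabla^2W=S_0\operatorname{div}k.\tag{16}$$
*The field $h_0=k+\nabla W$ lies in $L^2$, has Fourier support in the unit ball, and satisfies $\mathcal Kh_0=0$ and $h_0(0)\ne0$.*

*Proof.* Take a real Schwartz function $\chi$ with Fourier support in the unit ball and $\nabla\chi(0)=(0,1)$. For small $\lambda>0$ set
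$$k(z)=\chi(\lambda z)(-z_2,z_1).$$
Then $v:=\operatorname{div}k=v_1(\lambda\,\cdot)$, where $v_1=z_1\partial_2\chi-z_2\partial_1\chi$ and $\nabla v_1(0)=(1,0)$.

Consider bounded functions with Fourier support in the ball of radius $\lambda$, under the supremum norm. Each $S_n$ maps this space to itself with norm at most $1$. By Bernstein's inequality, each $\partial_i$ has norm at most $\lambda$. Hence
$$W=\sum_{n\ge0}\big(\tfrac12S_0\nabla^2\big)^nS_0v$$
converges and solves (16). Moreover
$$h_0(0)=\nabla W(0)=S_1\nabla v(0)+O(\lambda^3)=(\lambda/2,0)+O(\lambda^2).$$
Fix $\lambda<1$ small enough that this is nonzero.

In the plane, $P_u$ has norm at most $1/u$ on $L^2$, so $S_1$ has norm at most $1$. Thus $\nabla W=\sum_n(\frac12S_1\nabla^2)^nS_1\nabla v$ also converges in $L^2$.

Finally, (6) gives $\mathcal Kk=-S_0\operatorname{div}k$, while (7) and Itô's formula give $\mathcal K\nabla W=W-W(0)-\frac12S_0\nabla^2W$. So $\mathcal Kh_0$ is constant. By (7) it has Gaussian mean zero, so it vanishes. ∎

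**Theorem 3.5 (An invisible drift).** *There are universal $c_0,\omega_0>0$ such that, for every $0<\omega\le\omega_0$, some drift $\mu$ on $\mathbb R^2$ satisfies*
$$\sup|\mu|\le\omega,\qquad\operatorname{Lip}(\mu)\le\omega,\qquad|\mu(0)|\ge c_0\omega,\qquad p_1^\mu=g_1 .$$

*Proof.* We seek $\mu=\epsilon k+\nabla U$ and find $U$ by the implicit function theorem. Let $C^r$ denote the bounded Hölder spaces. Let $\mathcal X^r$ be the space of continuous functions $v_t(z)$ on $[0,1]\times\mathbb R^2$ with $\sup_t\|v_t\|_{C^r}<\infty$.

**Step 1: Schauder bounds.** We argue as in Da Prato and Lunardi (1995). Derivatives of $P_{u,s}v$ of order $j\in\{1,2,3\}$ are at most $Cu^js^{1/4-j/2}\|v\|_{C^{1/2}}$. For $P_u^t$ this is at most $Cr^{1/4-j/2}\|v\|_{C^{1/2}}$, where $r=t(1-u)$. Since
$$\int_0^1\min\big(r^{-3/4},\,|z-z'|\,r^{-5/4}\big)dr\le C|z-z'|^{1/2},$$
the operator $(\mathcal Jv)_t=t\int_0^1P_u^tv_{ut}\,du$ is bounded from $\mathcal X^{1/2}$ to $\mathcal X^{5/2}$. Likewise, $S_n$ and $R_{n,a}$ are bounded from $C^{1/2}$ to $C^{5/2}$. The identities (5) extend to $C^{1/2}$ by mollification.

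**Step 2: the density.** For $(\epsilon,U)$ near zero in $\mathbb R\times C^{5/2}$, put
$$V=\tfrac12\nabla^2U+\tfrac12|\nabla U|^2+\epsilon\operatorname{div}k+\epsilon k\cdot\nabla U .$$
A Neumann series solves
$$\psi=1-\mathcal J(\epsilon k\cdot\nabla\psi+V\psi)$$
in $\mathcal X^{5/2}$. The solution is close to $1$ and depends analytically on $(\epsilon,U)$.

We have $g_t\,(\mathcal Jv)_t=\int_0^tg_{t-s}*(g_sv_s)\,ds$ and $k\cdot\nabla g_t=0$. Hence $q=g_t\psi_t$ solves
$$\partial_tq=\tfrac12\nabla^2q-\epsilon k\cdot\nabla q-Vq .$$
Substitution shows that $e^{U-U(0)}q$ solves the Fokker–Planck equation with drift $\mu=\epsilon k+\nabla U$. It is at most $Cg_t$ and tends to the Dirac mass at $0$ as $t\to0$. By uniqueness for bounded Lipschitz drifts,
$$p_1^\mu=e^{\Psi(\epsilon,U)-U(0)}g_1,\qquad\Psi(\epsilon,U):=U+\log\psi_1\in C^{5/2}.$$
If $\Psi(\epsilon,U)=0$, then $p_1^\mu$ is proportional to $g_1$ and hence equal to it. At the origin,
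$$\Psi=0,\qquad\partial_U\Psi=I-\tfrac12S_0\nabla^2,\qquad\partial_\epsilon\Psi=-S_0\operatorname{div}k .$$

**Step 3: invertibility.** For bounded operators, $I-AB$ is invertible if and only if $I-BA$ is. It therefore suffices to invert $I-\frac12\nabla^2S_0$ on $C^{1/2}$.

The identity $u^2=u^2(1-u)+u^3$ gives $\frac12\nabla^2S_0=Q_1+\frac12\nabla^2S_1$. By (5), $S_1=R_{1,1/2}(I-Q_1)$. Hence
$$I-\tfrac12\nabla^2S_0=\big(I-\tfrac12\nabla^2R_{1,1/2}\big)(I-Q_1).$$
The second factor is invertible because $\|Q_1\|\le\frac14\mathbb E\big||\xi|^2-2\big|\le\frac12$. The first has inverse $I+\frac12\nabla^2R_{1,1}$, by the resolvent identities
$$R_{1,1}-R_{1,1/2}=\tfrac12R_{1,1/2}\nabla^2R_{1,1}=\tfrac12R_{1,1}\nabla^2R_{1,1/2}.$$

The implicit function theorem and (16) now give $U=\epsilon W+O(\epsilon^2)$ with $\Psi(\epsilon,U)=0$. Thus $\mu=\epsilon h_0+O(\epsilon^2)$ in $C^{3/2}$. Take $\epsilon$ to be a small multiple of $\omega$. ∎

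### 3.3 The error bounds

We return to the original units. Let $\mathcal R$ be the infimum, over local read-outs, of the worst loss (2) over all drifts and models satisfying Assumptions 3.1 and 3.2.

**Theorem 3.6 (Main Theorem).** *There is $\Delta_0>0$, depending on $D,L,M,\sigma,T$, such that the following holds for $\Delta\le\Delta_0$. Put $\eta=\sigma^2\delta^2/\Delta$.*

*(a) In every dimension,*
$$\mathcal R\le C\Big[\underbrace{\Omega^2\sigma^2\Delta}_{\text{discretization error}}+\underbrace{(L^2\sigma^2\Delta)^{1-\vartheta}\eta^\vartheta+\eta}_{\text{model error}}\Big].$$

*(b) If $D\ge2$ and $\delta\ge(\Omega\Delta)^2$, then $\mathcal R\ge c\,\Omega^2\sigma^2\Delta$.*

*(c) Let $D\ge2$ and suppose the model is exact. Then, at every state $y$,*
$$c_*\,\Omega^2\sigma^2D\Delta\le\inf_\Phi\sup_\mu\mathbb E|\mu(y)-\Phi(y)|^2\le C\,\Omega^2\sigma^2\Delta .$$
*Here $c_*>0$ is universal, $\Phi$ ranges over local read-outs, and $\mu$ over the class in Assumption 3.1.*

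*Proof.* Choose $\Delta_0$ so that $L\Delta\le\min(\kappa,\omega_0)$, $M\sqrt\Delta\le\kappa\sigma$ and $L\sigma\sqrt{D\Delta}\le M$. Put $\omega=\Omega\Delta$. For the lower bounds we may assume $\omega>0$.

**Upper bounds.** The reduced drifts $\mu^y$ allowed by Assumption 3.1 form a subset of $\mathcal M_\kappa$ that is compact under locally uniform convergence. On this set $\nu\mapsto p_1^\nu$ is continuous in total variation, by Girsanov's theorem. We can therefore select measurably a $\nu$ for which $p_1^\nu$ is closest in total variation to the rescaled law $\hat p(\cdot\mid y)$. Set $\Phi(y)=\sigma\nu(0)/\sqrt\Delta$.

If $\delta(y)$ is the model's total variation error at $y$, then $\mathrm{TV}(p_1^\nu,p_1^{\mu^y})\le2\delta(y)$. Theorem 3.3 at $z=0$ gives
$$|\mu(y)-\Phi(y)|^2\le\frac{C\sigma^2}\Delta\Big[\omega^2+(L\Delta)^{2-2\vartheta}\delta(y)^{2\vartheta}+\delta(y)^2\Big].$$
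This proves the upper bound in (c). Averaging and Jensen's inequality give (a).

**Lower bound in (c).** Place the drift of Theorem 3.5 on each of $\lfloor D/2\rfloor$ disjoint pairs of coordinates, and undo the reduction at $y$. The resulting drift satisfies Assumption 3.1, and
$$|\mu(y)|^2\ge c_0^2\lfloor D/2\rfloor\Omega^2\sigma^2\Delta .$$
Its increment law at $y$ is that of the zero drift, so the two denoisers at $y$ agree at every noise level. Any local read-out has mean-squared error at least $|\mu(y)|^2/4$ on one of the two drifts.

**Lower bound in (b).** We need a single family of drifts that is ambiguous at all states. Work in reduced units centred at the origin, so the horizon is $T/\Delta$. Our drifts depend on, and act on, only the first two coordinates, and we suppress the others.

Let $\varphi$ be a real Schwartz function whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For $w=(w_j)_{j\in\mathbb Z^2}$ with $w_j\in[-1,1]^2$, set
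$$\mu_w=c_1\omega\sum_jw_j\,\varphi(\cdot-j).$$
Choose $c_1$ so that $\sup|\mu_w|\le\omega/2$ and $\operatorname{Lip}(\mu_w)\le\omega$ for all $w$.

*The model.* Let $\mathcal E$ be the stochastic exponential of $N=\int\mu_w(y+B_s)\cdot dB_s$. Then $\mathcal E_1-1-N_1=\int_0^1(\mathcal E_s-1)\,dN_s$ has $L^2$-norm at most $\omega^2/2$. By Girsanov's theorem and (7), the increment density at $y$ is within $\omega^2/2$ in $L^1$ of
$$g_1\big(1+\mathcal K[\mu_w(y+\cdot)]\big).$$
Let $\hat p_w(\cdot\mid y)$ be the normalized positive part of this function. Its total variation error is at most $\omega^2\le\delta$ at every $y$, so Assumption 3.2 holds.

*An undetectable shift.* Fix $y$. By the sampling theorem, the field $h_0$ of Lemma 3.4 satisfies
$$h_0(\cdot-y)=\sum_jh_0(j-y)\,\varphi(\cdot-j),\qquad\sum_j|h_0(j-y)|^2=\|h_0\|_{L^2}^2 .$$
Put $b_j=h_0(j-y)/(\pi\|h_0\|_{L^2})$. Replacing $w$ by $w+b$ moves $\mu_w(y)$ by a distance $c\omega$. It leaves $\hat p_w(\cdot\mid y)$ unchanged, because $\mathcal Kh_0=0$.

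Given a read-out, let $\ell(w,y)=\mathbb E\min(\omega^2,|\mu_w(y)-\Phi(y)|^2)$ under the model $\hat p_w$. Whenever $w$ and $w+b$ are both admissible,
$$\ell(w,y)+\ell(w+b,y)\ge c\omega^2.\tag{17}$$

*Averaging.* We finish with a Le Cam argument (Tsybakov, 2009). Under the prior $\Pi$, let the scalar coordinates of $w$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. The derivative of the square root of this density has $L^2$-norm $\pi/2$. Let $\Pi'$ be the translate of $\Pi$ by $-b$. Squared Hellinger distance is subadditive over products, so
$$\mathrm{TV}(\Pi,\Pi')\le\tfrac\pi2\|b\|_{\ell^2}=\tfrac12 .$$
Integrating (17) against $\Pi\wedge\Pi'$ gives $\int\ell(w,y)\,\Pi(dw)\ge c\omega^2$ for every $y$.

Now integrate $y$ against the normalized occupation measure of the driftless process, which does not depend on $w$. Some $w$ then has average loss at least $c\omega^2$. By Girsanov's theorem and Pinsker's inequality, the occupation measure under $\mu_w$ differs from the driftless one by at most $\omega\sqrt{T/\Delta}\le L\sqrt{T\Delta}$ in total variation. Since $\ell\le\omega^2$, half the lower bound survives if $\Delta_0$ is small enough. Multiplying by $\sigma^2/\Delta$ restores the units. ∎

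### 3.4 Interpreting the bounds

- **The optimal discretization term.** A small constant drift error $e$ moves a Gaussian increment law by order $|e|\sqrt\Delta/\sigma$ in total variation, so $\eta$ plays the role of the score approximation term. Let $D\ge2$, $\Omega>0$ and $\Delta\to0$ with $(\Omega\Delta)^2\le\delta=o(\Delta)$. Then $\mathcal R\asymp\Omega^2\sigma^2\Delta$, with constants independent of $L$.

- **General drifts.** For $\Omega=L$, part (c) matches the leading part of Term (I) pointwise, including its factor $D$. No choice of noise levels, inputs or nonlinear processing at the state $y$ improves its order.

- **Gradient drifts.** For $\Omega=0$ and an exact model, the risk is zero. The conditional mean does not share this property. Take $\mu_i(y)=L\sigma\sqrt\Delta\,\sin(y_i/(\sigma\sqrt\Delta))$. Coupling with Brownian motion over one step gives $\mu_\Delta=2(1-e^{-1/2})\mu+O(L^2\sigma\Delta^{3/2})$ in each coordinate, so $\mu_\Delta$ has loss of order $L^2\sigma^2D\Delta$.

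In the gradient case the denoiser at one state determines much more than $\mu(y)$, and boundedness is not needed.

**Corollary 3.7.** *Let $\mu,\nu$ be $L$-Lipschitz with $\mu-\nu$ a gradient. Suppose that $L\Delta\le\kappa$ and that $|\mu(y)|,|\nu(y)|\le\kappa\sigma/\sqrt\Delta$ at some state $y$. If their exact denoisers agree at this state for one noise level, then $\mu=\nu$ on $\mathbb R^D$.*

*Proof.* By Tweedie's formula the denoiser determines the score of $X_\tau$, and hence its law. Dividing characteristic functions gives the law of $Z$. Now apply Theorem 3.3. ∎

For smooth gradient drifts, part of this gain is available from formula (1) itself.

**Proposition 3.8 (One query).** *Let $\mu=\nabla U$ be bounded together with all its derivatives, and let $D_\theta$ be exact. Put $\rho=\alpha_\tau^2\sigma^2\Delta/(\sigma_\tau^2+\alpha_\tau^2\sigma^2\Delta)$ and $V=\frac12|\mu|^2+\frac{\sigma^2}2\operatorname{div}\mu$. Then, uniformly in $y$ and $\tau$,*
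$$\hat\mu(\tau,0,y)=\mu(y)+\big(\tfrac12-\rho\big)\Delta\,\nabla V(y)+O(\Delta^2).$$
*In particular, when $\sigma_\tau^2=\alpha_\tau^2\sigma^2\Delta$, the estimate $2D_\theta(\tau,0,y)/\Delta$ has squared error $O(\Delta^4)$.*

*Proof.* We use the bridge formula of Dacunha-Castelle and Florens-Zmirou (1986), which follows from Girsanov's theorem and Itô's formula. With $\beta$ a standard Brownian bridge, $p^\mu(z\mid y)=g_{\sigma^2\Delta}(z)\,\mathbb Ee^{H(z)}$, where
$$\sigma^2H(z)=U(y+z)-U(y)-\Delta\int_0^1V\big(y+uz+\sigma\sqrt\Delta\,\beta_u\big)du .$$
The posterior density of $Z$ given $X_\tau=0$ is proportional to $g_{(1-\rho)\sigma^2\Delta}(z)\,\mathbb Ee^{H(z)}$. The coefficient of $D_\theta$ in (1) is $1/((1-\rho)\Delta)$. With $\zeta=\sigma\sqrt{(1-\rho)\Delta}\,\xi$ independent of $\beta$, Gaussian integration by parts gives
$$\hat\mu(\tau,0,y)=\frac{\mathbb E\Big[e^{H(\zeta)}\Big(\mu(y+\zeta)-\Delta\int_0^1u\,\nabla V\big(y+u\zeta+\sigma\sqrt\Delta\,\beta_u\big)du\Big)\Big]}{\mathbb Ee^{H(\zeta)}} .$$
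For fixed $\rho$, this is a smooth function of $\sqrt\Delta$ near zero, with derivative bounds uniform in $y$ and $\rho$. It is even, by the symmetry $(\xi,\beta)\mapsto(-\xi,-\beta)$. The coefficient of $\Delta$ is
$$(1-\rho)\Big((\nabla\mu)\mu+\tfrac{\sigma^2}2\nabla^2\mu\Big)-\tfrac12\nabla V .$$
Because $\mu$ is a gradient, the expression in large parentheses equals $\nabla V$. ∎

## 4 Conclusions and future work

For local read-outs, the Lipschitz constant in the discretization term of Casado-Telletxea and Rivasplata (2026) can be replaced by the vorticity, and the resulting order is optimal in each dimension $D\ge2$.

Our upper bound has three limitations. Its constants are not explicit in $D$, it asks for accuracy of the generated law rather than of the denoiser at one noise level, and the minimum-distance read-out is not claimed to be efficient. Proposition 3.8 suggests looking for practical read-outs that use a few queries near the matched noise level.

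On the lower-bound side, the result for exact models is pointwise, while the time-averaged result allows a model error of $(\Omega\Delta)^2$. Whether the latter holds with $\delta=0$ remains open. Neither lower bound restricts rules that combine several conditioning states.
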